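# Global Exponential Stabilization on the $n$-Dimensional Sphere with the Optimal Margin to Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much measurement noise is compatible with global exponential stabilization of a setpoint for the kinematics $\dot x=(I-xx^\top)\omega$ on the sphere $\mathbb S^n$. For each $\varepsilon<\pi/2$, we construct a hybrid controller that keeps the setpoint globally exponentially stable, with no residual error and a bounded number of jumps, under all measurement errors of angle at most $\varepsilon$. The decay rate equals the bound on the input. No causal controller with bounded input achieves this for $\varepsilon\ge\pi/2$, and none has a better rate for $\varepsilon>0$. For controllers whose memory is constant between jumps, two modes suffice exactly when $\varepsilon<\pi/4$. For each $\varepsilon\in(\pi/4,\pi/2)$, the least number of modes grows exponentially with $n$.

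## 1 Introduction

### 1.1 Motivation and Problem Statement

We study the stabilization of a point $r$ of $\mathbb S^n:=\{x\in\mathbb R^{n+1}:|x|=1\}$, $n\ge1$, for the system
$$\dot x=\Pi(x)\omega,\qquad \Pi(x):=I-xx^\top,\qquad \omega\in\mathbb R^{n+1}.\tag{1}$$
The controller does not see $x$. It sees a point $z\in\mathbb S^n$ that makes an angle of at most $\varepsilon$ with $x$ and is otherwise arbitrary. We ask for which $\varepsilon$ the point $r$ can be made globally exponentially stable, at what rate, and with how much memory.

Measurement noise is a main reason for using hybrid control on the sphere. Continuous feedback cannot stabilize $r$ globally (Bhat and Bernstein, 2000), and discontinuous feedback cannot do so robustly (Mayhew and Teel, 2011). Mayhew and Teel (2013) obtained robust global asymptotic stability by switching among synergistic potential functions. The work closest to ours is Casau, Mayhew, Sanfelice and Silvestre (2019), whose Theorems 2 and 3 give global *exponential* stability for (1). Their exponential estimate holds for exact measurements. Robustness follows from well-posedness (Goebel et al., 2012), which guarantees convergence to a neighborhood of $r$ when the noise is sufficiently small.

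Hybrid designs are also available on $\mathrm{SO}(3)$ (Berkane et al., 2017; Wang and Tayebi, 2022) and on general manifolds (Casau et al., 2020). Montgomery and Sanfelice (2024) showed that one bit of memory suffices for robust global asymptotic stabilization on any compact connected manifold, and Jirwankar et al. (2026) developed a coordinate-free stability theory. Prieur and Trélat (2006) and Goebel and Teel (2009) construct hybrid feedback that withstands sufficiently small state-dependent noise. For unit quaternions, Mayhew et al. (2011) exclude chattering by matching the hysteresis to the noise amplitude. We know of no earlier work that identifies the largest admissible noise on the sphere, or the memory needed to approach it.

### 1.2 Contributions

*Exponential stability under large noise:* Theorem 2 shows that the conclusion of Casau et al. (2019) can be made to hold uniformly over all noise of any given level $\varepsilon<\pi/2$. The controller has the same form as theirs, with a memory variable that lies in a compact set and changes only at jumps, but it is not a gradient feedback.

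*Optimality:* Theorem 1 shows that, among causal controllers with a given input bound, neither this range of $\varepsilon$ nor (for $\varepsilon>0$) the decay rate can be improved.

*Geodesics and disturbances:* with exact measurements and the memory initialized at the measured state, the motion follows a minimal geodesic. Under sufficiently small input disturbances, the ultimate bound does not depend on the noise.

*Number of modes:* Theorem 3 shows that two modes suffice if and only if $\varepsilon<\pi/4$, and that exponentially many in $n$ are necessary and sufficient for $\pi/4<\varepsilon<\pi/2$.

Exact convergence under noise uses a feature of (1): the constant input $\omega=r$ attracts every point except $-r$. The difficulty is to escape from $-r$, without disturbing $r$ and without chattering, when each measurement locates $x$ only within nearly a hemisphere. Angular velocity inputs do not have this feature, and we make no claim about the quadrotor results of Casau et al. (2019).

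Section 2 fixes notation. Section 3 contains the limitations and the main construction, Section 4 treats finite memory, and Section 5 concludes. Two volume estimates are proved in Appendix A.

## 2 Preliminaries

The geodesic distance on $\mathbb S^n$ is $d(u,v):=\arccos(u^\top v)$. It satisfies $|u-v|\le d(u,v)\le\frac\pi2|u-v|$. The closed cap with center $u$ and radius $\rho$ is $B(u,\rho)$. We write $\theta:=d(x,r)$ and, for a unit vector $e\perp r$,
$$\gamma_e(a):=r\cos a+e\sin a .$$
Under an input $\omega(t)=\alpha(t)r$, a solution of (1) that starts in $\gamma_e((0,\pi))$ remains there and satisfies $\dot\theta=-\alpha\sin\theta$. Hence
$$\tan\frac{\theta(t)}2=\exp\Big(-\int_0^t\alpha\Big)\tan\frac{\theta(0)}2.\tag{2}$$

We use hybrid time domains and hybrid arcs as in Goebel et al. (2012). An arc is indexed by ordinary time $t$ and the number of jumps $j$, and it is locally absolutely continuous in $t$. Since $x$ never jumps, we write $x(t)$ and $\theta(t)$.

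## 3 Noise-Tolerant Hybrid Feedback on $\mathbb S^n$

**Definition 1.** A *hybrid controller* consists of a nonempty compact subset $\mathcal Q$ of a Euclidean space, closed sets $C,D$ with $C\cup D=\mathbb S^n\times\mathcal Q$, a continuous map $\kappa:C\to\mathbb R^{n+1}$, and a map $g:D\rightrightarrows\mathcal Q$ with closed graph and nonempty values. The elements of $\mathcal Q$ are its *modes*. $\square$

The closed-loop system is
$$\begin{aligned}\dot x&=\Pi(x)\kappa(z,y),&\dot y&=0,&&(z,y)\in C,\\ x^+&=x,&y^+&\in g(z,y),&&(z,y)\in D.\end{aligned}\tag{3}$$
For $z=x$ it satisfies the hybrid basic conditions. A hybrid arc $(x,y)$ is an *$\varepsilon$-solution* if there is a function $z:\operatorname{dom}(x,y)\to\mathbb S^n$, measurable in $t$ and with $d(z,x)\le\varepsilon$, such that the first line of (3) holds almost everywhere during flows and the second holds at each jump. The measurement may change between consecutive jumps.

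An $\varepsilon$-solution with bounded domain can always be extended. Indeed, $\dot x$ is bounded, so the solution has an endpoint. With $z=x$, it can jump from there if $(x,y)\in D$, and it can flow otherwise by Peano's theorem. Thus maximal $\varepsilon$-solutions have unbounded domains.

**Definition 2.** A hybrid controller *tolerates $\varepsilon$ with rate $\lambda>0$* if every maximal $\varepsilon$-solution is defined for all $t\ge0$, and there is $k$ such that every $\varepsilon$-solution satisfies
$$\theta(t)\le k\,e^{-\lambda t}\,\theta(0).\tag{4}$$
$\square$

For $\varepsilon=0$, this is global exponential stability of $\{r\}\times\mathcal Q$ in the $t$-direction, the property proved by Casau et al. (2019). Their controller is of the form in Definition 1, but it tolerates no $\varepsilon>0$. For $z\ne r$ close to $r$, its output is a combination of $r$ and the memory $y\in\mathbb S^n$ in which $y$ has a nonzero coefficient. An arbitrarily small bias therefore moves $x$ away from $r$ whenever $y\neq-r$.

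We begin with limitations that hold in a larger class. By a *causal controller* we mean any device that has access to $x$ only through $z$. We use only the following property. Fed with a constant $\bar z\in B(r,\varepsilon)$, it produces, from some internal state, a measurable input on $[0,\infty)$. Any response of (1) to this input is then a closed-loop motion with noise level $\varepsilon$ for as long as $d(x,\bar z)\le\varepsilon$.

A hybrid controller that tolerates $\varepsilon$ has this property, and its input is bounded. Indeed, it cannot jump forever when $x=r$ and $z=\bar z$, so it has a mode $y$ with $(\bar z,y)\in C$.

**Theorem 1.** *Let $\varepsilon>0$. Suppose that a causal controller with $|\omega|\le M$ achieves (4), with $\lambda>0$, along all motions with noise level $\varepsilon$. Then $\varepsilon<\pi/2$ and $\lambda\le M$. If $\lambda=M$, then $k\ge(\tan\varepsilon)/\varepsilon$.*

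**Proof.** Fix $0<\varepsilon'<\min\{\varepsilon,\pi/2\}$ and a unit vector $e\perp r$. Let $\omega(\cdot)$ be the input produced by $\bar z=\gamma_e(\varepsilon')$. By (4), the response from $x(0)=r$ equals $r$ for as long as $d(x,\bar z)\le\varepsilon$. Since $d(r,\bar z)<\varepsilon$, it equals $r$ forever. Therefore $\omega(t)=\alpha(t)r$ almost everywhere, with $|\alpha|\le M$.

Given $\tau\ge0$, let $t_*$ minimize $\int_0^t\alpha$ on $[0,\tau]$. By (2), we can choose $x(0)\in\gamma_e((0,\pi))$ so that $\theta(t_*)=2\varepsilon'$. Then $0<\theta\le2\varepsilon'$ on $[0,\tau]$, so $d(x,\bar z)\le\varepsilon'$ there and (4) applies. Also, (2) gives $\tan(\theta(\tau)/2)\ge e^{-M\tau}\tan\varepsilon'$. Consequently,
$$\arctan\big(e^{-M\tau}\tan\varepsilon'\big)\le k\,\varepsilon' e^{-\lambda\tau}\qquad\forall\tau\ge0 .$$
If $\varepsilon\ge\pi/2$, letting $\varepsilon'\to\pi/2$ gives $1\le ke^{-\lambda\tau}$ for all $\tau$, which is false. Letting $\tau\to\infty$ gives $\lambda\le M$ and, if $\lambda=M$, $\tan\varepsilon'\le k\varepsilon'$. Finally, let $\varepsilon'\to\varepsilon$. $\blacksquare$

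Both of our designs rely on the following criterion.

**Proposition 1.** *Let $\sigma\in(0,\pi/2]$ and $T\ge0$. Suppose that:*

1. *$\kappa(z,y)=r$ for all $(z,y)\in C$ with $d(z,r)\le\varepsilon+\sigma$;*
2. *each $\varepsilon$-solution has finitely many jumps in each bounded interval of ordinary time;*
3. *no $\varepsilon$-solution satisfies $\theta\ge\sigma$ on the whole of $[0,T]$.*

*Then the controller tolerates $\varepsilon$ with rate $1$ and $k=(\pi/\sigma)e^T$. Moreover, $\theta<\sigma$ and $\omega=r$ for $t\ge T$.*

**Proof.** By item 2, maximal $\varepsilon$-solutions are defined for all $t\ge0$. If $\theta(t_1)<\sigma$, then item 1 gives $\omega=r$ while $\theta<\sigma$. Thus $\theta$ does not increase, and $\omega=r$ from $t_1$ on. By (2) and the bounds $u\le\tan u\le2u$ on $[0,\pi/4]$,
$$\theta(t)\le2e^{t_1-t}\theta(t_1)\qquad\forall t\ge t_1 .$$
If $\theta(0)<\sigma$, take $t_1=0$ and note that $2\le k$. Otherwise, we claim that $\theta(t)\le\pi e^{T-t}$. This is trivial for $t\le T$, and for $t>T$ item 3 provides a suitable $t_1\le T$. Since $\theta(0)\ge\sigma$, (4) follows. $\blacksquare$

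### 3.1 Construction of a Controller for Each Noise Level Below $\pi/2$

Fix $\varepsilon\in[0,\pi/2)$ and let
$$s:=\cos\varepsilon,\qquad\sigma:=\pi/2-\varepsilon .$$
Then $\sin\sigma=s$, and the noise bound reads $z^\top x\ge s$.

The memory is a minimal geodesic arc from $r$ to a point $c$, which serves as a rough estimate of $x$. Such arcs form the compact set
$$\overline{\mathcal Q}:=\{(c,e):\ e\in\mathbb S^n,\ e\perp r,\ c=\gamma_e(a)\text{ for some }a\in[0,\pi]\}.$$
Let $\mathcal Q\subset\overline{\mathcal Q}$ be any compact set such that
$$\min_{(c,e)\in\mathcal Q}|c-p|\le s^2/25\qquad\forall p\in\mathbb S^n .\tag{5}$$
For instance, one may take $\mathcal Q=\overline{\mathcal Q}$. For $y=(c,e)\in\mathcal Q$, define
$$C:=\{(z,y):z^\top c\ge s/3\},\qquad D:=\{(z,y):z^\top c\le s/3\},\tag{6a}$$
$$\kappa(z,y):=\begin{cases}r&\text{if }z^\top r\ge0,\\[1mm] \dfrac{(z^\top e)\,r-(z^\top r)\,e}{\sqrt{(z^\top e)^2+(z^\top r)^2}}&\text{if }z^\top r<0,\end{cases}\tag{6b}$$
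$$g(z,y):=\operatorname*{arg\,min}_{(c',e')\in\mathcal Q}|c'-\varrho(z,c)|,\qquad \varrho(z,c):=c-2\frac{u^\top c}{|u|^2}u,\qquad u:=z-\frac{2s}3c .\tag{6c}$$

The input is the first point of the stored arc, starting from $r$, that lies in the closed hemisphere centered at $z$. When the measurement is too far from $c$, a reflection moves $c$ towards it. This update adapts the reflection method of Motzkin and Schoenberg (1954) for linear inequalities, and our count of its steps is in the spirit of the perceptron bound of Novikoff (1962). Those arguments concern a fixed unknown point. Here $x$ moves, and (6b) is chosen so that a counting argument survives the motion.

**Lemma 1.** *The data (6) form a hybrid controller. Let $(z,y)\in C$ with $c=\gamma_e(a)$, $a\in[0,\pi]$, and put $\mu:=\arcsin(s/3)$. The projection of $z$ onto $\operatorname{span}\{r,e\}$ equals $\rho_z\gamma_e(b)$ with $0<\rho_z\le1$ and $|b-a|\le\pi/2-\mu$. Moreover,*
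$$\kappa(z,y)=\gamma_e(\varphi),\qquad\varphi:=\max\{b-\pi/2,\,0\}\le\min\{a,\,\pi-\mu\}.\tag{7}$$

**Proof.** Choose the polar angle $b$ with $|b-a|\le\pi$. The inequality $\rho_z\cos(b-a)=z^\top c\ge s/3$ gives the bounds on $\rho_z$ and $b$. In particular, $b\in(-\pi/2,3\pi/2)$, so $z^\top r\ge0$ if and only if $b\le\pi/2$. The second expression in (6b) equals $r\sin b-e\cos b=\gamma_e(b-\pi/2)$. Since $b-\pi/2\le a-\mu$, this proves (7).

The two expressions agree when $z^\top r=0$, so $\kappa$ is continuous on $C$. Since $|u|\ge1/3$, the map $\varrho$ is continuous, with values in $\mathbb S^n$. Compactness of $\mathcal Q$ then shows that $g$ has closed graph and nonempty values. $\blacksquare$

The analysis is based on the function
$$V(x,y):=d(x,r)+d(x,c)\in[0,2\pi].$$
The controller cannot evaluate $V$, since it does not know $x$. Nevertheless, no admissible noise can increase it.

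**Lemma 2.** *Along each $\varepsilon$-solution, $V$ is nonincreasing during flows and decreases by at least $s^2/25$ at each jump.*

**Proof.** *Jumps.* From $z^\top c\le s/3$ and $z^\top x\ge s$ we get
$$u^\top c\le-s/3,\qquad u^\top x\ge s/3,\qquad|u|\le5/3 .$$
Hence
$$x^\top\varrho(z,c)-x^\top c=-\frac{2(u^\top c)(u^\top x)}{|u|^2}\ge\frac{2s^2}{25}.$$
By (5), $x^\top c^+-x^\top c\ge s^2/25$. The cosine is decreasing and $1$-Lipschitz on $[0,\pi]$, so $d(x,c^+)\le d(x,c)-s^2/25$.

*Flows.* If $c=-r$, then $V\equiv\pi$. Otherwise $a<\pi$, and (7) shows that $\omega=\kappa(z,y)$ is a nonnegative combination of $r$ and $c$.

The function $t\mapsto V(x(t),y)$ is Lipschitz. At almost every time at which $x$ belongs to the finite set $\{\pm r,\pm c\}$, we have $\dot x=0$ and hence $\dot V=0$. At the other times, the gradients on $\mathbb S^n$ of the two distances are $-u_r$ and $-u_c$, where
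$$u_r:=\frac{\Pi(x)r}{|\Pi(x)r|},\qquad u_c:=\frac{\Pi(x)c}{|\Pi(x)c|}.$$
Since $\dot x=\alpha_1u_r+\alpha_2u_c$ with $\alpha_1,\alpha_2\ge0$, we obtain
$$\dot V=-(u_r+u_c)^\top(\alpha_1u_r+\alpha_2u_c)=-(\alpha_1+\alpha_2)(1+u_r^\top u_c)\le0 .\qquad\blacksquare$$

Next we show that the noise cannot stall the flow.

**Lemma 3.** *If an $\varepsilon$-solution flows on an interval $I$ without jumping, and $\theta\ge\sigma$ on $I$, then $I$ has length at most $50/s^2$.*

**Proof.** The memory $(c,e)$, with $c=\gamma_e(a)$, is constant on $I$. Write
$$x=\rho_x\gamma_e(\psi)+x_\perp,\qquad x_\perp\perp r,e,\qquad\rho_x\ge0,\qquad\psi\in(a-\pi,a+\pi],$$
and let $w:=|x_\perp|$. Since $\omega\in\operatorname{span}\{r,e\}$,
$$\dot x_\perp=-(x^\top\omega)x_\perp .\tag{8}$$

*Step 1: any subinterval on which $w\le s/2$ has length at most $4\pi/s$.* On such a subinterval, $0<\rho_x\le1$. In the notation of Lemma 1, for almost all $t$,
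$$s\le z^\top x\le\rho_z\rho_x\cos(\psi-b)+s/2,$$
so $\cos(\psi-b)\ge s/2$. Put $\nu:=\arcsin(s/2)$. Because $|\psi-b|\le|\psi-a|+|a-b|<3\pi/2$, it follows that
$$|\psi-b|\le\pi/2-\nu,\qquad|\psi-a|\le\pi-\nu .$$
Thus $\gamma_e(\psi)$ avoids a fixed open arc around $-c$ for almost all $t$, and by continuity for all $t$. Therefore $\psi$ is absolutely continuous and $|\psi|<2\pi$. By (1) and (7),
$$\rho_x\dot\psi=\sin(\varphi-\psi).\tag{9}$$

If $b>\pi/2$, then $\psi>0$ and $\rho_x\dot\psi=-\cos(\psi-b)\le-s/2$.

If $b\le\pi/2$, then $|b|\le\pi/2$, so $|\psi|\le\pi-\nu$, and $\rho_x\dot\psi=-\sin\psi$. For $|\psi|\ge\pi/2$, this gives $|\sin\psi|\ge s/2$. For $|\psi|<\pi/2$, we have $0<\rho_x\cos\psi=\cos\theta\le\cos\sigma$. Hence
$$\rho_x^2\sin^2\psi=1-w^2-\cos^2\theta\ge s^2-s^2/4,$$
and again $|\sin\psi|\ge s/2$.

In all cases $\frac{d}{dt}|\psi|\le-s/2$, which proves the claim of Step 1.

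*Step 2.* By (8), either $w\equiv0$ on $I$, in which case Step 1 finishes the proof, or $w>0$ on $I$. In the latter case, let
$$q:=\gamma_e\big((\pi-\mu)/2\big),\qquad\xi:=q^\top x/w .$$
Since $0\le\varphi\le\pi-\mu$, we have $q^\top\omega\ge\sin(\mu/2)\ge s/6$. By (1) and (8),
$$\dot\xi=q^\top\omega/w\ge s/6 .$$
Thus $I$ splits into at most three subintervals, on which $\xi<-2/s$, $|\xi|\le2/s$ and $\xi>2/s$, respectively. The middle one has length at most $24/s^2$. On the other two, $w\le1/|\xi|<s/2$, so Step 1 applies. The total length is at most $8\pi/s+24/s^2\le50/s^2$. $\blacksquare$

We can now state the main result.

**Theorem 2.** *Let $n\ge1$, $r\in\mathbb S^n$ and $\varepsilon\in[0,\pi/2)$, and put $T:=8000/\cos^4\varepsilon$. For each compact $\mathcal Q\subset\overline{\mathcal Q}$ satisfying (5), the controller (6) has $|\omega|=1$ and tolerates $\varepsilon$ with rate $1$. Every $\varepsilon$-solution, from any initial state and any initial memory, has at most $50\pi/\cos^2\varepsilon$ jumps and satisfies*
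$$\theta(t)\le\frac{\pi e^{T}}{\pi/2-\varepsilon}\,e^{-t}\,\theta(0).$$
*For $t\ge T$, it satisfies $\theta<\pi/2-\varepsilon$ and $\omega=r$.*

**Proof.** Equation (7) gives $|\omega|=1$. We check the conditions of Proposition 1. Item 1 follows from (6b), because $\varepsilon+\sigma=\pi/2$. By Lemma 2 and $0\le V\le2\pi$, there are at most $50\pi/s^2$ jumps, which gives item 2. There are therefore at most $159/s^2$ intervals of flow. By Lemma 3, the inequality $\theta\ge\sigma$ can persist for a time of at most $7950/s^4<T$, which gives item 3. $\blacksquare$

Replacing $\kappa$ by $M\kappa$ rescales time and yields the rate $M$ with $|\omega|=M$. Hence, for $\varepsilon>0$, Theorems 1 and 2 show that (4) is achievable with $|\omega|\le M$ **if and only if** $\varepsilon<\pi/2$ and $\lambda\le M$.

The constants $T$ and $k$ do not depend on $n$, but they are very conservative and we do not claim that they are optimal. By Theorem 1, $k$ must diverge as $\varepsilon\to\pi/2$ at the optimal rate.

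### 3.2 Minimal Geodesics

The noise-free solutions of Casau et al. (2019) follow minimal geodesics when the memory is reset at the initial time. The controller (6) has a corresponding property, whichever noise level it is designed for.

**Lemma 4.** *Let $\mathcal Q=\overline{\mathcal Q}$. Each maximal $0$-solution with $c(0,0)=x(0)$ moves monotonically along a minimal geodesic to $r$. Its path has length $d(x(0),r)$.*

**Proof.** If $x(0)=r$, then $x\equiv r$ by Theorem 2. Otherwise, we show that $e$ is constant and that the relations
$$x=\gamma_e(\theta),\qquad c=\gamma_e(a),\qquad0<\theta\le a\le\pi,$$
which hold initially, are preserved.

During flows, $x_\perp=0$ by (8), and $z=x$ gives $b=\psi$. Equation (9) becomes $\dot\psi=-1$ for $\psi\ge\pi/2$ and $\dot\psi=-\sin\psi$ otherwise. Thus $\theta=\psi$ decreases and remains positive.

At a jump, $x^\top c\le s/3$, so $0<a-\theta<\pi$. With $\beta:=2s/3$, (6c) reads
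$$c^+=\frac{(1-\beta^2)\,c+2(\beta-x^\top c)\,x}{|x-\beta c|^2}.$$
Both coefficients are positive, so $c^+=\gamma_e(a^+)$ with $\theta<a^+<a$. Since $c^+\ne\pm r$, also $e^+=e$.

Finally, $\theta\to0$ by Theorem 2. $\blacksquare$

In the presence of noise, initializing $c$ at the first measurement still limits the transient: Lemma 2 gives $\theta(t)\le\theta(0)+\varepsilon$ for all $t$.

### 3.3 Input Disturbances

**Corollary 1.** *Let $0\le\varepsilon_0<\varepsilon<\pi/2$, and take the controller and $T$ of Theorem 2. Apply the controller to $\dot x=\Pi(x)(\omega+v)$, where $v$ is measurable and*
$$|v|\le\delta\le\tfrac2\pi(\varepsilon-\varepsilon_0)e^{-T}.$$
*Then each solution with noise level $\varepsilon_0$ has finitely many jumps in bounded time, and each complete one satisfies $\limsup_{t\to\infty}\theta(t)\le\arcsin\delta$.*

**Proof.** Let $\bar x$ be the response of (1) to the same signal $\omega$, with $\bar x(0)=x(0)$. Then
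$$\frac{d}{dt}\frac{|x-\bar x|^2}2=-\frac{|x-\bar x|^2}2\,\omega^\top(x+\bar x)+(x-\bar x)^\top\Pi(x)v\le|x-\bar x|^2+\delta|x-\bar x| .$$
Hence $|x-\bar x|\le\delta(e^t-1)$, and $d(x,\bar x)\le\varepsilon-\varepsilon_0$ for $t\le T$. On this window, $(\bar x,y)$ is therefore an $\varepsilon$-solution of (3), with the same measurement $z$. In particular, it has finitely many jumps. The same comparison applies to every window of length $T$.

By Theorem 2, $d(\bar x(T),r)<\pi/2-\varepsilon$, so $\theta(T)<\pi/2-\varepsilon_0$. While $\theta<\pi/2-\varepsilon_0$, we have $\omega=r$ and $\dot\theta\le-\sin\theta+\delta$. Since $\delta<\frac2\pi(\pi/2-\varepsilon_0)\le\sin(\pi/2-\varepsilon_0)$, this region is never left. The bound follows from the differential inequality. $\blacksquare$

## 4 Application to Controllers with Finitely Many Modes

Condition (5) allows $\mathcal Q$ to be finite. Let $N_n(\varepsilon)$ be the least number of modes of a hybrid controller, in the sense of Definition 1, that tolerates $\varepsilon$ with some rate.

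### 4.1 A Controller with Two Modes

Let $\varepsilon\in[0,\pi/4)$, $\eta:=\pi/4-\varepsilon$ and $h:=\sin(\eta/2)$. Fix a unit vector $e\perp r$ and let $\mathcal Q:=\{e,-e\}$. With $m_y:=(y-r)/\sqrt2$, define
$$\begin{gathered}C:=\{d(z,y)\ge\pi/4\},\qquad D:=\{d(z,y)\le\pi/4\},\qquad g(z,y):=\{-y\},\\ \kappa(z,y):=(1-\alpha)r-\alpha y,\qquad\alpha:=\min\{1,\max\{0,z^\top m_y/h\}\}.\end{gathered}\tag{10}$$
The function $W$ in the next proof is a monotone transform of the potential function of Casau et al. (2019). The feedback and the switching rule differ from theirs.

**Proposition 2.** *The controller (10) has $|\omega|\le1$ and tolerates $\varepsilon$ with rate $1$.*

**Proof.** The input is a convex combination of unit vectors. We apply Proposition 1 with $\sigma=\eta$. Since $d(r,m_y)=3\pi/4$, the inequality $d(z,r)\le\pi/4$ implies $\alpha=0$. This gives item 1.

Write $x_r:=r^\top x$ and $x_y:=y^\top x$. Before a jump, $d(x,y)\le\pi/2-\eta$, so $x_y\ge\sin\eta$. After it, $x_y\le-\sin\eta$. As $|\dot x|\le1$, consecutive jumps are separated by a time of at least $2\sin\eta$. This gives item 2.

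For item 3, suppose that $\theta\ge\eta$ on $[0,\tau]$, with $\tau>0$, and let
$$W:=\frac{1-x_r}{1-x_y}\in(0,\infty].$$
Then $W\ge(1-\cos\eta)/2=h^2$, and $W$ decreases at jumps. During flows, $d(x,y)\ge\eta$, so $W\le h^{-2}$. Differentiation along (1) gives
$$\frac{\dot W}{W}=-(1-\alpha)\,\frac{1+x_r-x_y}{1-x_y}-\alpha\,\frac{1+x_y-x_r}{1-x_r}.$$
If $\alpha<1$, then $d(z,m_y)>\pi/2-\eta/2$, and so $d(x,m_y)>\pi/4+\eta/2$. Therefore
$$x_y-x_r=\sqrt2\,x^\top m_y<\cos(\eta/2)-\sin(\eta/2)\le1-h .$$
If $\alpha>0$, then $d(z,-m_y)>\pi/2$, and the same argument gives $x_r-x_y<1-h$. Both denominators are at most $2$, so $\dot W\le-hW/2$. It follows that $h^2\le h^{-2}e^{-h\tau/2}$. Item 3 therefore holds with any $T>(8/h)\ln(1/h)$. $\blacksquare$

### 4.2 The Number of Modes

**Proposition 3.** *If a hybrid controller tolerates $\varepsilon\in(0,\pi/2)$, then $\mathbb S^n$ is covered by open caps of radius $\pi-2\varepsilon$, one for each mode.*

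**Proof.** For $y\in\mathcal Q$, let $C_y:=\{z:(z,y)\in C\}$ and $D_y:=\{z:(z,y)\in D\}$.

First, we show that each $D_y$ contains a cap $B(p_y,\varepsilon)$. Suppose that every point of $\mathbb S^n$ is at distance less than $\varepsilon$ from $C_y$. By compactness, these distances are at most $\varepsilon-\zeta$ for some $\zeta>0$. Let $M>0$ bound $|\kappa|$.

Given $\tau>0$, set $x(\tau)=-r$ and solve $\dot x=\Pi(x)\kappa(z,y)$ backwards to $t=0$, in steps of duration at most $\zeta/M$. In each step, hold $z$ at a point of $C_y$ nearest to the value of $x$ from which the step starts. Then $d(z,x)\le\varepsilon$ throughout. Read forwards, this is an $\varepsilon$-solution with $\theta(\tau)=\pi$, which contradicts (4) for large $\tau$.

Hence some point $p_y$ is the center of an open cap of radius $\varepsilon$ that misses $C_y$. Since $C_y\cup D_y=\mathbb S^n$ and $D_y$ is closed, $B(p_y,\varepsilon)\subset D_y$.

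Next, suppose that some $x$ satisfies $d(x,p_y)\le2\varepsilon$ for all $y\in\mathcal Q$. Then $B(x,\varepsilon)$ meets every $D_y$, so there is an $\varepsilon$-solution that jumps forever at $t=0$. Definition 2 excludes this. Therefore each $x$ satisfies $d(x,p_y)>2\varepsilon$ for some $y$, that is, $d(x,-p_y)<\pi-2\varepsilon$. $\blacksquare$

**Theorem 3.** *Let $n\ge1$. If $0<\varepsilon<\pi/4$, then $N_n(\varepsilon)=2$. If $\pi/4\le\varepsilon<\pi/2$, then*
$$\max\Big\{n+2,\ \frac2{\sin^n2\varepsilon}\Big\}\le N_n(\varepsilon)\le2(n+1)\Big(\frac{51}{\cos^2\varepsilon}\Big)^n .$$
*In both cases, the upper bound is met by a controller with $|\omega|\le1$ and rate $1$.*

**Proof.** A single open cap of radius less than $\pi$ does not cover $\mathbb S^n$. The first claim therefore follows from Propositions 2 and 3.

Let $\varepsilon\ge\pi/4$, so that the caps in Proposition 3 have radius at most $\pi/2$. Given $n+1$ centers, there is a unit vector that is orthogonal to the first $n$ and has a nonpositive inner product with the last. It lies in none of the corresponding open caps, so $N_n(\varepsilon)\ge n+2$. By Lemma A.1, each cap covers a fraction of at most $\frac12\sin^n2\varepsilon$ of the sphere, which gives the other lower bound.

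For the upper bound, take the set given by Lemma A.2 with $\zeta=s^2/25$. For each of its points $c$, choose one $e$ with $(c,e)\in\overline{\mathcal Q}$. The resulting set $\mathcal Q$ satisfies (5) and has at most $2(n+1)(51/s^2)^n$ elements. Theorem 2 applies to it. $\blacksquare$

Thus one bit of memory suffices below $\pi/4$ in every dimension, while each fixed level in $(\pi/4,\pi/2)$ requires a number of bits proportional to $n$. Since $\sin2\varepsilon\le2\cos\varepsilon$, the least number of bits is of order $n\log(1/\cos\varepsilon)$ as $\varepsilon\to\pi/2$, uniformly in $n$.

## 5 Conclusions

For the kinematics (1) with bounded input, global exponential stability can be retained under measurement noise precisely when the noise level is below a right angle. The best decay rate is the same at every such positive level. Larger noise does require more memory: two modes cease to suffice at $\pi/4$, and exponentially many in $n$ are needed beyond it. The exact number of modes for $\varepsilon\ge\pi/4$ and the least constant $k$ in (4) remain open.

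## A Auxiliary Results

Both estimates are standard, and we include their short proofs.

**Lemma A.1.** *A cap of radius $\rho\in(0,\pi/2]$ covers a fraction of at most $\frac12\sin^n\rho$ of $\mathbb S^n$.*

**Proof.** The measure of the cap is proportional to $\int_0^\rho\sin^{n-1}t\,dt$. Substitute $\sin t=\sin\rho\,\sin u$. Since $\cos t\ge\cos u$,
$$\int_0^\rho\sin^{n-1}t\,dt=\sin^n\rho\int_0^{\pi/2}\sin^{n-1}u\,\frac{\cos u}{\cos t}\,du\le\sin^n\rho\int_0^{\pi/2}\sin^{n-1}u\,du .$$
The last integral corresponds to a hemisphere. $\blacksquare$

**Lemma A.2.** *For $\zeta\in(0,1]$, there is a subset of $\mathbb S^n$ with at most $2(n+1)(1+2/\zeta)^n$ points such that every point of $\mathbb S^n$ is within Euclidean distance $\zeta$ of it.*

**Proof.** Take a maximal subset of $\mathbb S^n$ whose pairwise distances exceed $\zeta$. By maximality, every point is within $\zeta$ of it. The Euclidean balls of radius $\zeta/2$ around its points are disjoint and lie in the shell with radii $1\pm\zeta/2$. Comparing volumes, their number is at most
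$$\frac{(1+\zeta/2)^{n+1}-(1-\zeta/2)^{n+1}}{(\zeta/2)^{n+1}}\le\frac{(n+1)\,\zeta\,(1+\zeta/2)^n}{(\zeta/2)^{n+1}}=2(n+1)\Big(1+\frac2\zeta\Big)^n.\qquad\blacksquare$$
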